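# When Does a Shared-Component Total Variation Penalty Pool Samples? Recovery Thresholds for Partially-shared Imaging Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially-shared imaging regression (PAIR) writes the coefficient images of $T$ sources as combinations of common components and penalizes the total variation (TV) of each component. We ask whether this penalty pools samples when the number of components is not fixed at its true value. The answer depends on how the weights are normalized. Suppose that $T\gtrsim p\log^3p$ sources share a disc in a $p\times p$ image, with comparable but unequal weights and Gaussian designs. With the entrywise weight bound used in PAIR, exact recovery needs about $p$ samples per source, as many as with no sharing. Group TV needs about $\sqrt p$. With a Euclidean weight bound, a constant number suffices at every resolution, and a semidefinite program attains this. For general shapes and many sources, we determine the last threshold up to constants: it is the sum of the reciprocal lengths of the constant runs in the rows and columns of the image. We also give error bounds for arbitrary components under noise.

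## 1 Introduction

Imaging studies have far more pixels than subjects, so there is much to gain from combining related groups. Sui et al. (2025) introduced PAIR for this purpose. It represents the coefficient of source $t$ as $\sum_{r\le R}w_{tr}B_r$ and penalizes $\sum_r\|B_r\|_{\rm TV}$. Their theory uses the true $R$, and its eigenvalue assumption requires at least as many subjects per source as pixels. Their experiments have far fewer subjects, and their data analysis fits three or four components to two sources. With more components than sources there is no rank restriction, so any pooling must come from the penalty.

This paper determines how much pooling the penalty provides. Some normalization of the weights is needed, since otherwise rescaling removes the TV term. PAIR's theory bounds every weight separately. We show that this choice can forfeit the whole benefit of sharing for exact recovery, while bounding the Euclidean norm of each weight vector retains it.

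Earlier work suggests that neither choice should help much. Bach et al. (2008) studied factorizations with unrestricted $R$ and introduced the semidefinite relaxation that we adapt. They showed that an $\ell_1$ penalty on the components collapses to the group lasso, whose known guarantees gain only logarithmic factors from sharing (Lounici et al., 2011). For sparse low-rank matrices, combining the individual norms does no better, in order, than the best one alone (Oymak et al., 2015). Haeffele and Vidal (2020) placed TV penalties on factors and studied global optimality rather than sample size. Guarantees for a single image scale with its number of jumps (Needell and Ward, 2013; Hütter and Rigollet, 2016), with improvements for denoising rectangles (Chatterjee and Goswami, 2021; Zhang, 2026). Methods for an unstructured shared subspace allow few samples per source, but their total sample size must exceed the number of pixels (Lee et al., 2021; Boursier et al., 2022).

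Our main result shows that the collapse found for $\ell_1$ does not occur for two-dimensional TV. With Euclidean weights, the cost of locating the jumps is divided among the sources, without knowledge of the rank. Our lower bounds separate this penalty by a polynomial factor from box-constrained weights and from group TV. For Gaussian weights, the separation extends to every penalty that sums a norm over edges. To our knowledge, these thresholds are new, including the square-root law for group TV.

## 2 Problem Description

An image on the $p\times p$ grid is a vector in $\mathbb R^N$, where $N=p^2$. The matrix $D$ takes differences across horizontal and vertical edges, oriented rightward and downward, and $\|B\|_{\rm TV}=\|DB\|_1$. Source $t\in[T]$ provides $n$ observations,
$$Y_t=X_tC_t^*+\varepsilon_t,\qquad C^*=(C_1^*,\dots,C_T^*)=\sum_{r=1}^{R^*}B_r^*w_r^{*\top},\qquad |w_r^*|=1,$$
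where $X_t\in\mathbb R^{n\times N}$ and $|\cdot|$ is the Euclidean norm.

A subscript $t$ selects a column, while a pixel $x$ or an edge $e,f$ selects a row. The matrix norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|$ is the operator norm, and $\|H\|_\Sigma=\sum_t|H_t|$. We write $L=\log(2p)$, and $\lesssim$ hides only absolute constants.

We address two questions.

- **(Q1)** With spare components available, how many samples per source does the factorized TV penalty need?
- **(Q2)** Does it improve on penalties that only encourage the sources to share edges?

## 3 Methodology

### 3.1 Four Penalties

Minimizing over all finite factorizations $C=\sum_rB_rw_r^\top$ gives the seminorms
$$\Omega_{\rm box}(C)=\inf\sum_r\|w_r\|_\infty\|B_r\|_{\rm TV},\qquad \Omega_{\rm ball}(C)=\inf\sum_r|w_r|\,\|B_r\|_{\rm TV}.$$
The first corresponds to the weight bound in PAIR. We omit the other constraints in PAIR's theory, which force exactly $R$ nondegenerate components. Its selective integration penalty is discussed after Theorem 2.

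We compare these with group TV (see Duran et al., 2016) and with a semidefinite relaxation:
$$\Omega_{\rm grp}(C)=\sum_e|(DC)_e|,\qquad \Omega_{\rm sdp}(C)=\inf\left\{\frac{\|DUD^\top\|_1+\operatorname{tr}M}{2}:\begin{pmatrix}U&C\\C^\top&M\end{pmatrix}\succeq0\right\}.$$
Any feasible $(U,M)$ satisfies $2\langle F,C\rangle\le\operatorname{tr}(UFF^\top)+\operatorname{tr}M$ for all $F$. Hence, for symmetric $Z$,
$$FF^\top\preceq D^\top ZD,\quad\|Z\|_\infty\le1\quad\Longrightarrow\quad\langle F,C\rangle\le\Omega_{\rm sdp}(C)\ \text{ for all }C.\tag{1}$$
It follows that
$$\Omega_{\rm grp}\le\Omega_{\rm sdp}\le\Omega_{\rm ball}.\tag{2}$$
For the first inequality, take $F=D^\top z$ and $Z=zz^\top$ with all $|z_e|\le1$. For the second, take $U=\sum_ru_rB_rB_r^\top$ and $M=\sum_ru_r^{-1}w_rw_r^\top$, and optimize over $u_r>0$.

### 3.2 Estimation

We say that $\Omega$ *recovers* $C^*$ if $C^*$ uniquely minimizes $\Omega(C)$ subject to $X_tC_t=X_tC_t^*$ for all $t$. The *threshold* $n^*(\Omega)$ is the least $n$ for which this has probability at least $0.9$.

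For noisy data, let $\ell(C)=(2nT)^{-1}\sum_t|Y_t-X_tC_t|^2$. We consider any estimator satisfying
$$\ell(\widehat C)+\lambda\Omega_{\rm sdp}(\widehat C)\le\ell(C^*)+\lambda\sum_r\|B_r^*\|_{\rm TV}.\tag{3}$$
By (2), this covers minimizing $\ell+\lambda\Omega_{\rm sdp}$, which is a semidefinite program of polynomial size. It also covers minimizing $\ell(\sum_{r\le R}B_rw_r^\top)+\lambda\sum_r\|B_r\|_{\rm TV}$ subject to $|w_r|\le1$, for every $R\ge R^*$.

## 4 Theoretical Guarantees

**Assumption 1.** The entries of $X_1,\dots,X_T$ are independent standard normal variables. The noise entries are independent of each other and of the designs, centered, and sub-Gaussian with variance proxy $\sigma^2>0$.

Let $S=\{e:(DC^*)_e\ne0\}$ be the set of jumps, and suppose $s=|S|\ge1$. The jumps cut the rows and columns of the grid into segments, which we call *runs*. Define
$$\Gamma=\sum_{\text{runs }J}\frac1{|J|},\qquad a_e=\frac{(DC^*)_e}{|(DC^*)_e|}\ \ (e\in S),\qquad \nu=\max_{e\in S}\|a_e\|_\infty^2,\qquad \mu=T\nu .$$
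Then $\mu\ge1$ and $2\le\Gamma\le2+2s\le4s$. Define also the overlap
$$\Delta=\sum_r\|B_r^*\|_{\rm TV}-\Omega_{\rm grp}(C^*)\ge0.$$
If no two components jump across the same edge, then $\Delta=0$ and $\nu\le\max_r\|w_r^*\|_\infty^2$.

**Theorem 1.** *Let*
$$m=\Gamma L+\mu\Big(\Gamma+\frac{sL^3}{T}\Big).$$
*If $C^*$ has rank one and $T\ge sL^3$, take $m=\mu\Gamma$ instead. There are absolute constants $K_1,K_2$ such that, under Assumption 1 and for $n\ge K_1m$, the following hold with probability at least $0.9$.*

*(i) If $\Delta=0$, then $\Omega_{\rm sdp}$ and $\Omega_{\rm ball}$ recover $C^*$.*

*(ii) For $\lambda=K_2\sigma(\sqrt T+L^{3/2})/(T\sqrt n)$, every $\widehat C$ satisfying (3) obeys*
$$\frac1T\sum_{t=1}^T|\widehat C_t-C_t^*|\lesssim\sigma\sqrt{\frac mn}+\sqrt{\lambda\Delta}+\frac{\lambda\Delta}{\sigma}.$$

The theorem assumes no regularity of the shapes and no minimum signal strength, and $\lambda$ does not depend on $C^*$. Suppose the jump sets are disjoint and each component is spread evenly over at least $k$ sources. Then $\mu\le T/k$, and the jumps contribute $\sigma^2sL^3/(nk)$ to the squared bound. Thus the effective sample size $nk$ described by Sui et al. (2025) applies with unknown rank and with $n$ far below $N$.

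The box constraint behaves very differently.

**Theorem 2.** *Under Assumption 1, let $C^*=Bw^\top$ with $T\ge2$ and $|w_1|>\max_{t>1}|w_t|$. Almost surely, $\Omega_{\rm box}$ recovers $C^*$ if and only if TV minimization recovers $B$ from source 1 alone. This remains true if factorizations are limited to $R$ terms, for any $R\ge2$.*

One spare component is therefore enough to make the other sources useless for exact recovery. The selective integration penalty of PAIR does not repair this when $R\ge4$ and its threshold is $\tau\le1/3$, with weights bounded by one. Every number in $[-1,1]$ is the midpoint of two numbers with modulus in $[\tau,1]$. So the two-term competitor in the proof can be split into four terms with the same TV cost and zero integration penalty.

We next give two-sided bounds for a shared shape $A$, a nonempty proper set of pixels. A *corner* is a pixel with four neighbors, exactly two of which lie in $A$. Let $\chi$ be the number of corners.

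**Theorem 3.** *Under Assumption 1, let $C^*=1_Aw^\top$, and let $m$ be as in Theorem 1. Then*
$$\Gamma+\frac\chi T\ \lesssim\ n^*(\Omega_{\rm ball})\le n^*(\Omega_{\rm sdp})\ \lesssim\ m,$$
$$\sqrt{\chi\Gamma}+\frac\chi T\ \lesssim\ n^*(\Omega_{\rm grp})\ \lesssim\ \mu\Big(L\sqrt{s\Gamma}+\frac{sL^3}T\Big).$$

Taking $T=1$ places the single-source threshold between $\chi$ and $sL^3$, up to constants.

For a disc of radius $p/4$ about a central pixel, $s\asymp\chi\asymp p$. The runs outside the disc have length $\gtrsim p$. A line at depth $j\le p/4$ into the disc has an inside run of length $\gtrsim1+\sqrt{pj}$. Hence $\Gamma\asymp1$. A diamond has $\Gamma\asymp\log p$ instead. The following table gives the thresholds up to constants when $T\ge sL^3$, the weights lie within a factor of two of each other, and the largest is unique.

| Penalty | Shape with $\chi\asymp s$ | Disc |
|---|---|---|
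| Single-source TV, or $\Omega_{\rm box}$ | between $s$ and $sL^3$ | $p$, up to logarithms |
| $\Omega_{\rm grp}$ | between $\sqrt{s\Gamma}$ and $L\sqrt{s\Gamma}$ | $\sqrt p$, up to one logarithm |
| $\Omega_{\rm ball}$ or $\Omega_{\rm sdp}$ | $\Gamma$ | $1$ |

This answers (Q1). The last row holds for every shape, whatever the value of $\chi$. For the disc, $O(p\log^3p)$ observations in total recover all $T\asymp p\log^3 p$ images, each of which has $p^2$ pixels.

To answer (Q2), we show that changing the norm in group TV cannot remove the square root.

**Theorem 4.** *Under Assumption 1, let $\rho$ be any norm on $\mathbb R^T$. Let $C^*=1_Aw^\top$, where $\Gamma\le\chi$ and $w\sim N(0,I_T)$ is independent of the designs. There is an absolute $c>0$ such that, if*
$$(n+\log3T)\log3T\le c\sqrt{\chi\Gamma},$$
*then $\sum_e\rho((DC)_e)$ fails to recover $C^*$ with probability at least $1/4$.*

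Gaussian weights have $\mu\lesssim\log3T$ with high probability. For the disc, with $T\ge sL^3$ polynomial in $p$, every such penalty needs $n\gtrsim\sqrt p/\log p$, whereas $n\asymp\log p$ suffices for $\Omega_{\rm sdp}$.

## 5 Discussion

The proofs suggest a simple picture. A corner pixel can join or leave a shape without changing its perimeter. An edgewise penalty lets that pixel take a slightly different weight vector at a small local cost. A factorized penalty charges the change along the whole boundary of a component, unless a flat face of the weight constraint makes it free.

Several questions remain. The upper and lower bounds differ by logarithms, except in the last row of the table, and by the factor $\mu$ for uneven weights. We do not prove exact recovery when $\Delta>0$. The separations need many corners, so they do not cover axis-parallel rectangles. Finally, the pixels here are independent Gaussians and the large gains require many sources, so we make no numerical claim about the two-group application of Sui et al. (2025).

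## A Proofs of Theorems

The upper bounds rest on three lemmas, proved in Section A.1. We use standard Gaussian and Bernstein inequalities (Vershynin, 2018) and the following results.

- **(F1)** Every column of the pseudoinverse $D^+$ has norm $\lesssim\sqrt L$ (Hütter and Rigollet, 2016, Proposition 4).
- **(F2)** If $G$ is a standard Gaussian $j\times d$ matrix with $j\ge2d$, then $\mathbb P(\sqrt j\|G^+\|\ge2eu)\le u^{-j/2}$ for $u\ge1$ (Halko et al., 2011, Proposition A.3; append a column if $d=1$). Thus $(\mathbb E\|G^+\|^k)^{1/k}\lesssim j^{-1/2}$ for $1\le k\le j/4$.
- **(F3)** For a standard Gaussian matrix $G$, the process $h\mapsto|Gh|-\mathbb E|Gh|$ has increments of sub-Gaussian norm $\lesssim|h-h'|$. Any process with such increments that vanishes at zero has expected absolute supremum $\lesssim\mathbb E\sup_{h\in\mathcal K}\langle g,h\rangle$ over a bounded set $\mathcal K\ni0$, where $g$ is standard Gaussian. These results are due to Schechtman and Talagrand; see Liaw et al. (2017, Theorems 1.3 and 4.1).
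- **(F4)** The convex hull of at least $2d$ independent standard Gaussian vectors in $\mathbb R^d$ contains zero with probability at least $1/2$ (Wendel, 1962).

We prove the upper bounds for two penalties together, with the following parameters.

- For $\Omega=\Omega_{\rm sdp}$, take $m$ from Theorem 1, $\kappa_0=\sqrt T+L^{3/2}$ and $\delta=L^{3/2}/(2\kappa_0)$.
- For $\Omega=\Omega_{\rm grp}$, take $m=\mu(L\sqrt{s\Gamma}+sL^3/T)$, $\delta=\frac18\big(\sqrt{\Gamma/s}+L/(T+L^2)\big)$ and $\kappa_0^2=L(T+L^2)/\delta$.

Since $\Gamma\le4s$, in both cases
$$\delta\le\tfrac12,\qquad\mu\Gamma\lesssim m,\qquad\kappa_0^2\,\nu\,(\Gamma+\delta^2s)\lesssim m.\tag{4}$$

Let $\mathcal F$ be the set of $F$ such that $\langle F,C\rangle\le\Omega(C)$ for all $C$ and $\langle F,C^*\rangle=\Omega_{\rm grp}(C^*)$. Define the positively homogeneous functions
$$\mathcal D(H)=\sup_{F\in\mathcal F}\langle F,H\rangle,\qquad\mathcal N(H)=\sqrt m\,\|H\|_\Sigma+\kappa_0\mathcal D(H)_+ .$$
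By definition,
$$\mathcal D(H)\le\Omega(C^*+H)-\Omega_{\rm grp}(C^*).\tag{5}$$

### Proof of Theorem 1

Take the subspace $\mathcal V$ of Lemma 3, with dimension $d\lesssim m$ and orthonormal basis matrix $V$. Write $H_t=Vv_t+h_t$ with $h_t\perp\mathcal V$.

*Step 1: the design.* Let $Q_t$ project onto the range of $X_tV$, and put $\alpha_t=1+\sqrt n\|(X_tV)^+\|$. For large $K_1$, (F2) and (4) show that the $\alpha_t$ satisfy the moment condition of Lemma 3.

Condition on all $X_tV$. On $\mathcal V^\perp$, the maps $Q_tX_t$ and $Q_t^\perp X_t$ act as standard Gaussian matrices with $d$ and $n-d\ge n/2$ rows. Consider the sums $\sum_t\alpha_t|Q_tX_th_t|$ and $\sum_t\alpha_t|Q_t^\perp X_th_t|$. By (F3) and independence across sources, their centered versions have sub-Gaussian increments in the metric $(\sum_t\alpha_t^2|h_t-h_t'|^2)^{1/2}$.

Apply (F3), Lemma 3 and Markov's inequality. With probability at least $0.95$, we have $|\alpha|\lesssim\sqrt T$ and, for all $H$,
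$$\sum_t\alpha_t|Q_tX_th_t|\lesssim\sqrt n\sum_t\alpha_t|h_t|+\mathcal N(H),\qquad
\sqrt n\sum_t\alpha_t|h_t|\lesssim\sum_t\alpha_t|Q_t^\perp X_th_t|+\mathcal N(H).$$
Now $Q_t^\perp X_th_t=Q_t^\perp X_tH_t$ and $v_t=(X_tV)^+(X_tH_t-Q_tX_th_t)$. The second identity gives
$$\sqrt n|H_t|\le\sqrt n|h_t|+\alpha_t|X_tH_t|+\alpha_t|Q_tX_th_t|.$$
Put $q(H)^2=\sum_t|X_tH_t|^2$. Summing and using Cauchy–Schwarz yields $\sqrt n\|H\|_\Sigma\lesssim\sqrt Tq(H)+\mathcal N(H)$. For large $K_1$ we can absorb $\sqrt m\|H\|_\Sigma$, so
$$\sqrt n\,\|H\|_\Sigma\lesssim\sqrt T\,q(H)+\kappa_0\mathcal D(H)_+\quad\text{for all }H.\tag{6}$$

*Step 2: exact recovery.* If $\Delta=0$, the three penalties in (2) agree at $C^*$. A feasible $C^*+H$ with no larger penalty has $q(H)=0$ and, by (5), $\mathcal D(H)\le0$. Then (6) forces $H=0$. This proves recovery for $\Omega_{\rm sdp}$, and hence for $\Omega_{\rm ball}$ by (2). It also proves recovery for $\Omega_{\rm grp}$ with its own value of $m$.

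*Step 3: noise.* Split
$$\sum_t\langle\varepsilon_t,X_tH_t\rangle=\sum_t\langle Q_t\varepsilon_t,X_tH_t\rangle+\sum_t\langle X_t^\top Q_t^\perp\varepsilon_t,h_t\rangle.$$
For the first sum, use $\mathbb E\sum_t|Q_t\varepsilon_t|^2\le\sigma^2Td$. Given the noise and all $X_tV$, the second sum is distributed as $\sigma\sqrt n$ times the process in Lemma 3, with scales $|Q_t^\perp\varepsilon_t|/(\sigma\sqrt n)$. These scales have bounded $L^k$ norms for $k\le n$. So there is an absolute $K$ such that, with probability at least $0.95$,
$$\sum_t\langle\varepsilon_t,X_tH_t\rangle\le K\sigma\big(\sqrt{Tm}\,q(H)+\sqrt n\,\mathcal N(H)\big)\quad\text{for all }H.$$

Take $K_2=2K$, $\Lambda=nT\lambda=2K\sigma\sqrt n\kappa_0$ and $H=\widehat C-C^*$. By (3) and (5),
$$\tfrac12q^2+\Lambda\mathcal D\le\sum_t\langle\varepsilon_t,X_tH_t\rangle+\Lambda\Delta.$$
Lemma 1 supplies $D^\top z\in\mathcal F$, so (4) gives $\kappa_0(\mathcal D_+-\mathcal D)\lesssim\sqrt m\|H\|_\Sigma$. Combining these bounds and then using (6),
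$$q^2+\Lambda\mathcal D_+\lesssim\sigma\sqrt m\big(\sqrt Tq+\sqrt n\|H\|_\Sigma\big)+\Lambda\Delta\lesssim\sigma\sqrt m\big(\sqrt Tq+\kappa_0\mathcal D_+\big)+\Lambda\Delta.$$
For large $K_1$, this implies $q^2+\Lambda\mathcal D_+\lesssim\sigma^2Tm+\Lambda\Delta$. Substitution in (6) gives
$$\frac{\|H\|_\Sigma}T\lesssim\frac{q}{\sqrt{nT}}+\frac{\Lambda\mathcal D_+}{\sigma nT}\lesssim\sigma\sqrt{\frac mn}+\sqrt{\lambda\Delta}+\frac{\lambda\Delta}\sigma.\qquad\square$$

### Proof of Theorem 2

The mechanism is related to the sensitivity of $\ell_1/\ell_\infty$ penalties to unequal magnitudes (Negahban and Wainwright, 2011). Rescale so that $w_1=1$. Since $\Omega_{\rm box}(C)\ge\sum_e\|(DC)_e\|_\infty$, we have $\Omega_{\rm box}(C^*)=\|B\|_{\rm TV}$.

Suppose source 1 fails. Then some $h\ne0$ has $X_1h=0$ and $\|B+h\|_{\rm TV}\le\|B\|_{\rm TV}$. Put $\theta=1-\max_{t>1}|w_t|$, and let $\mathbf e_1$ be the first coordinate vector. The matrix
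$$(B+h)(\theta\mathbf e_1)^\top+B(w-\theta\mathbf e_1)^\top$$
is feasible and differs from $C^*$. Its cost is at most $\theta\|B\|_{\rm TV}+(1-\theta)\|B\|_{\rm TV}$, so recovery fails.

Suppose source 1 succeeds, and let $C$ be feasible with cost at most $\|B\|_{\rm TV}$. Then $\|C_1\|_{\rm TV}\le\|B\|_{\rm TV}$, so $C_1=B$. The inequality $\sum_e\|(DC)_e\|_\infty\le\|DB\|_1$ now forces every $C_t$ into the space $\mathcal U$ of images with no jumps outside $S$.

For $h\in\mathcal U$, the function $\epsilon\mapsto\|B+\epsilon h\|_{\rm TV}$ is affine near zero. Uniqueness therefore makes $X_1$ injective on $\mathcal U$. Thus $n\ge\dim\mathcal U$, so every $X_t$ is almost surely injective on $\mathcal U$, and $C=C^*$. $\square$

### Proof of Theorem 3

The upper bounds were proved above. By (2), $n^*(\Omega_{\rm ball})\le n^*(\Omega_{\rm sdp})\le n^*(\Omega_{\rm grp})$. Normalize $|w|=1$. Let $\mathcal X$ be the set of corners, and let $\varsigma$ equal $1$ on $\mathcal X\cap A$, $-1$ on $\mathcal X\setminus A$, and $0$ elsewhere.

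The subgradients of TV at $1_A$ are the vectors $D^\top z$ with $\|z\|_\infty\le1$ and $z=D1_A$ on $S$. Let $f^0$ be the one of least norm, and put $\gamma=|f^0|$. Every subgradient has inner product at least $\gamma^2$ with $f^0$.

*Step 1: $\gamma^2\ge\Gamma/3$.* Minimize $|D^\top z|^2+\epsilon|z|^2$ over these $z$. By the optimality conditions, $z_e$ is $(Du)_e$ clipped to $[-1,1]$, where $u=K1_A-D^\top z/\epsilon$ and $K$ is large.

Split $D$ and $z$ into horizontal and vertical parts. Summation by parts writes $\langle D_h^\top z_h,D_v^\top z_v\rangle$ as a sum over $2\times2$ blocks. Each term is the vertical difference of $z_h$ times the horizontal difference of $z_v$. Before clipping, both differences equal the mixed difference of $u$. Clipping is monotone, so each term is nonnegative.

On a run $J$ that is not a whole line, the corresponding $D_h^\top z_h$ or $D_v^\top z_v$ sums to $\pm1$ or $\pm2$. Its squared norm on $J$ is therefore at least $1/|J|$. Whole lines contribute at most $2$ to $\Gamma$, so $|D^\top z|^2\ge\Gamma-2$. Letting $\epsilon\to0$ gives $\gamma^2\ge\Gamma-2$.

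Next, $\min(|A|,|A^c|)\le s^2$. This is trivial if $s\ge p$. Otherwise some row and some column have no jump, and both lie in, say, $A^c$. Every line meeting $A$ then contains a jump, so $|A|\le s^2$. Since $\langle f^0,1_A\rangle=-\langle f^0,1_{A^c}\rangle=s$, we get $\gamma\ge1$. The two bounds on $\gamma$ prove the claim.

*Step 2: the term $\Gamma$.* We use a projection argument in the style of Oymak et al. (2015). Recovery by any penalty in (2) provides a subgradient $F$ at $C^*$ with columns $F_t=X_t^\top y_t$. It satisfies $\langle F,uv^\top\rangle\le|v|\|u\|_{\rm TV}$, with equality at $(1_A,w)$. Thus $Fw$ is a subgradient of TV at $1_A$, and each row of $F$ has norm at most $4$. If $\Pi_t$ projects onto the row space of $X_t$, then
$$\gamma^2\le\langle Fw,f^0\rangle\le4\sqrt N\Big(\sum_tw_t^2|\Pi_tf^0|^2\Big)^{1/2}.$$
The sum has mean at most $\gamma^2n/N$. So recovery has probability at most $16n/\gamma^2$, which forces $n\gtrsim\Gamma$.

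*Step 3: the term $\chi/T$.* Flipping a corner preserves the perimeter. Hence every convex combination of the images $1_A-\varsigma_x1_{\{x\}}$, $x\in\mathcal X$, differs from $1_A$ and has TV at most $s$. If $2nT\le\chi$, then by (F4) one of them has the same $nT$ measurements as $1_A$ with probability at least $1/2$. Multiplying it by $w^\top$ contradicts recovery.

*Step 4: the term $\sqrt{\chi\Gamma}$.* By Step 2, we may assume $n\le\chi/16$. For group TV, $F=D^\top z$ with $|z_e|\le1$ and $z_e=(D1_A)_ew$ on $S$. Each corner meets two jumps and two other edges. Therefore $|\varsigma_xF_x-2w|\le2$, that is, $|F_x|^2\le4\varsigma_x\langle F_x,w\rangle$.

Let the superscript $\mathcal X$ denote restriction to the corners, and let $\Pi_t'$ project onto the row space of $X_t^{\mathcal X}$. Summing over corners,
$$\|F^{\mathcal X}\|_F^2\le4\sum_tw_t\langle F_t^{\mathcal X},\varsigma\rangle\le4\|F^{\mathcal X}\|_F\sqrt{U_1},\qquad U_1=\sum_tw_t^2|\Pi_t'\varsigma|^2.$$
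Also,
$$\gamma^2\le\sum_tw_t\langle y_t,X_tf^0\rangle\le\|F^{\mathcal X}\|_F\sqrt{U_2},\qquad U_2=\sum_tw_t^2\|(X_t^{\mathcal X})^+\|^2|X_tf^0|^2.$$
Thus recovery implies $\gamma^4\le16U_1U_2$. We have $\mathbb EU_1=n$, and (F2) with Cauchy–Schwarz gives $\mathbb EU_2\lesssim n\gamma^2/\chi$. By Markov's inequality, recovery with probability $0.9$ requires $n\gtrsim\gamma\sqrt\chi$. $\square$

### Proof of Theorem 4

Keep $\mathcal X,\varsigma,f^0,\gamma$ from the preceding proof. Write $\circ$ for the entrywise product, and put $r=\varsigma+\sqrt\chi f^0/\gamma$, so that $|r|\le2\sqrt\chi$. The hypotheses give $n+\log3T\le c\chi$.

*Step 1: a null direction.* By Gordon's inequality and Gaussian concentration, for each $t$ the bounds
$$\inf_{|y|=1}\|(X_t^{\mathcal X})^\top y\|_1\ge\chi/2,\qquad|X_tr|\lesssim\sqrt{\chi(n+\log3T)}$$
hold with probability at least $1-1/(20T)$. By duality, the equation $X_t(\varsigma\circ b_t)=-X_tr$ then has a solution with $\|b_t\|_\infty\le\beta$. Here $\beta\asymp\sqrt{(n+\log3T)/\chi}$ is deterministic and at most $1/2$.

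Choose the shortest such solution, and put $b_t=0$ if there is none. The $b_t$ are i.i.d. and independent of $w$. With probability at least $0.95$, the matrix with columns $H_t=-w_t(r+\varsigma\circ b_t)$ satisfies $X_tH_t=0$ for all $t$.

*Step 2: descent.* Almost surely $\rho$ is differentiable at $w$. Let $\phi(v)=\rho(v)-\langle\nabla\rho(w),v\rangle$, which is convex and nonnegative. Changing the row at a corner $x$ in direction $-\varsigma_xv$ changes the penalty at rate $2\phi(v)$. The direction $-f^0w^\top$ changes it at rate $-\gamma^2\rho(w)$. By subadditivity, the directional derivative along $H$ is at most
$$-\gamma\sqrt\chi\,\rho(w)+2\sum_{x\in\mathcal X}\phi\big(w\circ(\mathbf 1+b_x)\big).\tag{7}$$

Choose $M\asymp\sqrt{\log3T}$ so that $\|w\|_\infty\le M$ with probability at least $0.95$. Fix such a $w$ and a corner $x$, and let $\bar a=1+\mathbb Eb_{x1}\ge1/2$. The coordinates of $w\circ(\mathbf 1+b_x)-\bar aw$ are independent, centered and bounded by $2\beta M$. They are dominated in convex order by $2\beta M$ times random signs, and hence by $3\beta Mg$ with $g$ standard Gaussian. Since $\phi\ge0$ and $w$ is Gaussian,
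$$\mathbb E\big[\phi(w\circ(\mathbf 1+b_x));\,\|w\|_\infty\le M\big]\le\mathbb E\phi(\bar aw+3\beta Mg)=\Big(\sqrt{\bar a^2+9\beta^2M^2}-\bar a\Big)\mathbb E\rho(w).$$
The right side is at most $9\beta^2M^2\mathbb E\rho(w)$. So with probability at least $0.9$, the sum in (7) is $\lesssim(n+\log3T)\log(3T)\,\mathbb E\rho(w)$.

The median and mean of a Gaussian norm are comparable, so $\rho(w)\gtrsim\mathbb E\rho(w)$ with probability at least $1/2$. Recall that $\gamma^2\ge\Gamma/3$. For small $c$, with probability at least $0.35$, the direction $H$ is feasible and (7) is negative. $\square$

### A.1 Technical lemmas

The first lemma is the main geometric step. Its vector $z$ is a form of the interpolating vectors used for TV estimators (Ortelli and van de Geer, 2020). Its matrix $Z$ pairs horizontal with vertical paths, as in Gagliardo's proof of the Sobolev inequality. Write $P_i^\perp$ for the projection onto $\mathcal V_i^\perp$.

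**Lemma 1.** *There are a subspace $\mathcal V_0$ of dimension $\lesssim\Gamma$, a matrix $z$ with rows $z_e\in\mathbb R^T$, and a symmetric $Z$ with $\|Z\|_\infty\le1$, such that:*

*(i) $z_e=a_e$ on $S$, and every $z_e$ lies in $[0,1]a_f$ for some $f\in S$;*

*(ii) every column of $D^\top z$ has norm $\lesssim\sqrt{\nu\Gamma}$;*

*(iii) $D^\top zz^\top D+\frac1{36}P_0^\perp\preceq D^\top ZD$.*

*Proof. Step 1: local scales and the subspace.* In each row or column, place the pixels at $1,\dots,p$ and the edges at half-integers. Call the jumps and the two ends $\frac12,p+\frac12$ *barriers*, and set $a_b=0$ at the ends. Let $l_h(x)$ and $l_v(x)$ be the distances from $x$ to the second-nearest barrier in its row and in its column, counting ties with multiplicity. Put
$$\omega(x)=\max\{1/l_h(x),1/l_v(x)\}\le2.$$
For either run $J$ containing $x$, we have $\omega(x)\ge1/|J|$.

The two barriers nearest to $x$ in a line are the ends of some run $J$. If its center is $c_J$, the farther one is at distance $|J|/2+|x-c_J|$. Consequently,
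$$\sum_x\omega(x)^2\le\sum_J\sum_{x\in\mathbb Z}\big(|J|/2+|x-c_J|\big)^{-2}\lesssim\Gamma.$$

Each run has $\omega$-mass at least one. Cut it greedily into consecutive *pieces* $I$ with $1\le\omega(I)<4$, merging any remainder into the last piece. By Cauchy–Schwarz, $1/|I|\le\sum_{x\in I}\omega(x)^2$. Let $I_h(x)$ and $I_v(x)$ be the two pieces containing $x$. Then
$$\tilde\omega(x)=\omega(x)+\frac1{|I_h(x)|}+\frac1{|I_v(x)|}\quad\text{satisfies}\quad\sum_x\tilde\omega(x)^2\lesssim\Gamma.$$

Let $P_h$ and $P_v$ be the orthogonal projections that average over horizontal and vertical pieces. Then
$$\|P_hP_v\|_F^2=\operatorname{tr}(P_hP_v)=\sum_x\frac1{|I_h(x)||I_v(x)|}\lesssim\Gamma.$$
For $M=P_h+P_v$, we have $M^2-M=P_hP_v+P_vP_h$. So $M$ has $\lesssim\Gamma$ eigenvalues above $3/2$. Let $\mathcal V_0$ be the span of their eigenvectors. Then
$$(\mathrm{Id}-P_h)+(\mathrm{Id}-P_v)\succeq\tfrac12P_0^\perp.\tag{8}$$

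*Step 2: the vector $z$.* Set $z_e=a_e$ on $S$. For an edge $e$ inside a run $J$ and an end $b$ of $J$, let $\tau(e,b)$ be the $\tilde\omega$-mass of the pixels between them. Define
$$z_e=\sum_{b\text{ an end of }J}\big(1-4\tau(e,b)\big)_+a_b.$$
A term is nonzero only if $|e-b|<|J|/4$, so at most one term is nonzero. This gives (i), and also
$$1-|z_e|\ge\min\{1,\min_b\tau(e,b)\}.\tag{9}$$
The formula equals $a_b$ at $e=b$. Each coordinate of $z$ therefore changes by at most $8\sqrt\nu\,\tilde\omega(x)$ across a pixel $x$, in either direction. This proves (ii).

*Step 3: paths with a prescribed sign.* We claim that for every pixel $x$ and every $\zeta\in\mathbb R^T$, there are vectors $\pi,\theta$ indexed by edges such that
$$u(x)=\langle\pi+\theta,Du\rangle\quad\text{for every mean-zero image }u.$$
Moreover, $\pi$ is supported on vertical edges in the column of $x$, and
$$\|\pi\|_\infty\le1,\qquad\pi_f\langle\zeta,z_f\rangle\le0\ \text{ for all }f,\qquad\|\theta\|_\infty\le2\omega(x).$$

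Let $l=l_v(x)$, and let $b$ be a barrier nearest to $x$ in its column. We first show that every edge $f$ of this column with $|f-x|\le l/2$ has $z_f\in[0,1]a_b$. All other barriers are at distance at least $l$ from $x$. If $z_f$ had a nonzero term from $b'\ne b$, then $f$ would lie inside a run $J$ with ends $b',b''$ and $l/2\le|f-b'|<|J|/4$. Hence $|f-b''|>3l/2\ge|f-b|$. As $b$ is not inside $J$, it must lie beyond $b'$. But $x$ is on the same side of $b'$ as $f$, so $b'$ is closer to $x$ than $b$ is, a contradiction.

Let $W$ consist of $\lfloor l/2\rfloor+1$ consecutive pixels starting at $x$ and going up or down, and let $\bar u_W$ be the mean of $u$ on $W$. Then $u(x)-\bar u_W=\langle\pi,Du\rangle$, with $\pi$ supported inside $W$. Its entries lie in $[0,1]$ for one direction and in $[-1,0]$ for the other. If $b$ is a jump, both windows fit in the grid, and we choose the one with $\pi_f\langle\zeta,a_b\rangle\le0$. If $b$ is an end, then $a_b=0$ and we go away from $b$.

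For mean-zero $u$, every row mean is at most $\|D_vu\|_1/p$ in absolute value. Each pixel differs from its row mean by at most the variation of that row. So the sum of $|u|$ over any column is at most $\|Du\|_1$, and
$$|\bar u_W|\le\|Du\|_1/|W|\le2\omega(x)\|Du\|_1.$$
The Hahn–Banach theorem now supplies $\theta$.

*Step 4: the matrix $Z$.* For an edge $e$ inside a horizontal piece $I$, let $I_e$ be the part of $I$ to its right, and put $\varphi_e=1_{I_e}-(|I_e|/|I|)1_I$. Then $(\mathrm{Id}-P_h)u=\sum_e(Du)_e\varphi_e$.

For each $x\in I$, apply Step 3 with $\zeta=\varphi_e(x)z_e$ to obtain $\pi^{e,x}$ and $\theta^{e,x}$. Define
$$Y'_{ef}=\sum_{x\in I}\varphi_e(x)\pi_f^{e,x},\qquad Y''_{ef}=\sum_{x\in I}\varphi_e(x)\theta_f^{e,x},$$
with all other rows zero. For mean-zero $u$, and hence for all $u$,
$$u^\top(\mathrm{Id}-P_h)u=\sum_e(Du)_e\langle\varphi_e,u\rangle=(Du)^\top(Y'+Y'')Du.$$

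Distinct pixels of $I$ lie in distinct columns, so at most one term contributes to $Y'_{ef}$. Thus $|Y'_{ef}|\le1$ and $Y'_{ef}\langle z_e,z_f\rangle\le0$. It follows that $\|zz^\top+Y'\|_\infty\le1$.

Let $I'$ be the part of $I$ on either side of $e$. On $I$ we have $|\varphi_e|\le1$ and $|\varphi_e|\le1_{I'}+|I'|/|I|$. Hence
$$\sum_x|\varphi_e(x)|\omega(x)\le4\min\{1,\tilde\omega(I')\}.$$
By (9), $|Y''_{ef}|\le8(1-|z_e|)$, so $\|zz^\top+Y''/8\|_\infty\le1$.

A convex combination of the two bounds gives $\|zz^\top+(Y'+Y'')/9\|_\infty\le1$. Symmetrize this matrix and average it with its counterpart for vertical pieces. The resulting $Z$ satisfies
$$D^\top ZD=D^\top zz^\top D+\tfrac1{18}(2\,\mathrm{Id}-P_h-P_v),$$
and (8) proves (iii). $\square$

**Lemma 2.** *There are a subspace $\mathcal V_1\supset\mathcal V_0$ of dimension $\lesssim\Gamma L$ and a matrix $\Psi$ with $P_1^\perp=\Psi D$. The columns of $\Psi$ have norm $\lesssim\sqrt L$, and those indexed by $S$ vanish.*

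*Proof.* A jump $e$ separates two runs $J^-$ and $J^+$ of its line. Telescoping gives
$$(Du)_e=\bar u_{J^+}-\bar u_{J^-}-\sum_{f\text{ inside }J^-\text{ or }J^+}\beta_{ef}(Du)_f,\qquad0\le\beta_{ef}\le1.$$
Substitute this for every $e\in S$ in $\mathrm{Id}=D^+D+\mathbf 1\mathbf 1^\top/N$. Each run is used by at most two jumps. By (F1), we obtain $\mathrm{Id}=\Psi_0D+K$, where $\Psi_0$ has the required column properties and
$$K=\frac{\mathbf 1\mathbf 1^\top}N+\sum_J\frac{k_J1_J^\top}{|J|},\qquad|k_J|\lesssim\sqrt L.$$
Horizontal runs are disjoint, as are vertical runs, so $\|K\|_F^2\lesssim\Gamma L$.

Use the singular value decomposition to write $K=K'+K''$ with $\|K''\|\le1/2$ and $\operatorname{rank}K'\le4\|K\|_F^2$. The matrix $Q=(\mathrm{Id}-K'')^{-1}$ has norm at most $2$, and $\mathrm{Id}=Q\Psi_0D+QK'$. Take $\mathcal V_1=\mathcal V_0+\operatorname{range}(QK')$ and $\Psi=P_1^\perp Q\Psi_0$. $\square$

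**Lemma 3.** *Let $k=4\mu\Gamma$. For either penalty, there is a deterministic subspace $\mathcal V$ of dimension $\lesssim m$ with the following property. Let $\alpha_t\ge0$ be random scales with $(\mathbb E\alpha_t^k)^{1/k}\lesssim1$. Let $G$ have columns $\alpha_tg_t$, where the $g_t$ are independent standard Gaussian vectors, independent of $\alpha$. Then*
$$\mathbb E\sup_{\mathcal N(H)\le1}\langle G,P_{\mathcal V}^\perp H\rangle\lesssim1.$$

*Proof. Step 1: entrywise bounds.* Put $\eta=\Psi^\top G$. Then $D^\top\eta=P_1^\perp G$, and $\eta_e=0$ on $S$. As in the semidefinite analysis of sparse principal components (Berthet and Rigollet, 2013), we bound a centered Gram matrix entrywise. Define
$$\Xi=\eta\eta^\top-|\alpha|^2\Psi^\top\Psi,\qquad\xi_1=\max_{e,f}|\langle z_e,\eta_f\rangle|,\qquad\xi_2=\|\Xi\|_\infty,\qquad\xi_3=\max_e|\eta_e|^2.$$

Given $\alpha$, the variable $\langle z_e,\eta_f\rangle$ is centered Gaussian. By Hölder's inequality, its variance is $\lesssim L\sum_tz_{et}^2\alpha_t^2\le L(\nu\sum_t\alpha_t^k)^{2/k}$. There are at most $4p^4$ pairs of edges, so $\mathbb E\xi_1\lesssim L\mu^{1/k}\lesssim L$.

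Given $\alpha$, each $\Xi_{ef}$ is a sum of independent centered variables with subexponential norms $\lesssim L\alpha_t^2$. Bernstein's inequality and $k\ge8$ give
$$\mathbb E\xi_2\lesssim L\,\mathbb E\big(\sqrt L\|\alpha\|_4^2+L\|\alpha\|_\infty^2\big)\lesssim L\big(\sqrt{TL}+LT^{1/4}\big).$$
Since $\xi_3\lesssim L|\alpha|^2+\xi_2$, we also have $\mathbb E\xi_3\lesssim L(T+L^2)$.

*Step 2: a certificate.* Let $z^S$ agree with $z$ on $S$ and vanish elsewhere, and put $z^\delta=(1-\delta)z+\delta z^S$. We find a random $\kappa$ with $\mathbb E\kappa\lesssim\kappa_0$ such that
$$F=D^\top(z^\delta+\eta/\kappa)\in\mathcal F.$$
The identity $\langle F,C^*\rangle=\Omega_{\rm grp}(C^*)$ holds for every $\kappa$, because $z^\delta_e+\eta_e/\kappa=a_e$ on $S$. It remains to check that $\langle F,\cdot\rangle\le\Omega$.

For $\Omega_{\rm grp}$, take $\kappa=4\xi_1/\delta+\sqrt{2\xi_3/\delta}$. For $e\notin S$,
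$$|z_e^\delta+\eta_e/\kappa|^2\le1-\delta+2\xi_1/\kappa+\xi_3/\kappa^2\le1.$$

For $\Omega_{\rm sdp}$, take $\kappa=9|\alpha|+4\xi_1/\delta+\sqrt{2\xi_2/\delta}$ and
$$Z'=(1-\delta)Z+\delta z^Sz^{S\top}+\frac{z^\delta\eta^\top+\eta z^{\delta\top}}\kappa+\frac\Xi{\kappa^2}.$$
The last two terms vanish on $S\times S$. Elsewhere their entries total at most $\delta$ in absolute value, while those of the first two terms total at most $1-\delta$. So $\|Z'\|_\infty\le1$.

By convexity, $z^\delta z^{\delta\top}\preceq(1-\delta)zz^\top+\delta z^Sz^{S\top}$. Lemma 1(iii) then gives
$$D^\top Z'D-FF^\top\succeq\frac{1-\delta}{36}P_0^\perp-\frac{|\alpha|^2}{\kappa^2}P_1^\perp\succeq0,$$
and (1) applies.

In both cases, Step 1 and the choice of $\delta$ give $\mathbb E\kappa\lesssim\kappa_0$. The columns of $D^\top z^\delta$ have norm $\lesssim\sqrt{\nu(\Gamma+\delta^2s)}$. By (4),
$$\langle P_1^\perp G,H\rangle=\kappa\langle F-D^\top z^\delta,H\rangle\lesssim\frac\kappa{\kappa_0}\mathcal N(H).$$
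This proves the lemma with $\mathcal V=\mathcal V_1$, except in the rank-one case of Theorem 1, where $\dim\mathcal V_1$ may be too large.

*Step 3: the rank-one case.* Here $\Omega=\Omega_{\rm sdp}$, $T\ge sL^3$ and $C^*=Bw^\top$ with $|w|=1$. Take $\mathcal V=\mathcal V_0$. We must also control $G'=(P_0^\perp-P_1^\perp)G$. Chevet's inequality gives
$$\mathbb E\|G'\|\lesssim\mathbb E|\alpha|+\sqrt{\Gamma L}\,\mathbb E\|\alpha\|_\infty\lesssim\sqrt T+\sqrt{\Gamma L}\,T^{1/k}\lesssim\sqrt T.$$
The last step uses $T\ge\Gamma L^3/4$ and $k\ge\max(8,\Gamma)$, which imply $T^{1-2/k}\gtrsim\Gamma L$.

Put $G''=G'(\mathrm{Id}-ww^\top)$ and $F'=D^\top z+G''/(6\|G'\|)$. All rows of $z$ are multiples of $w$, so the cross terms in $F'F'^\top$ vanish. Hence
$$F'F'^\top\preceq D^\top zz^\top D+\tfrac1{36}P_0^\perp.$$
Also $\langle G'',C^*\rangle=0$. By Lemma 1 and (1), $F'\in\mathcal F$.

The columns of $G'ww^\top$ have norm at most $\sqrt\nu\|G'\|$. Therefore
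$$\langle G',H\rangle\lesssim\|G'\|\big(\mathcal D(H)_++\sqrt{\nu\Gamma}\,\|H\|_\Sigma\big)\lesssim\frac{\|G'\|}{\kappa_0}\mathcal N(H).$$
Adding the bound from Step 2 and taking expectations completes the proof. $\square$
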